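# OPTIMAL EFFICIENCY OF RATIONAL ITERATION, TO WITHIN A CONSTANT FACTOR, FOR ARBITRARY EVALUATION COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $E(f)$ be the optimal efficiency, in the sense of Kung and Traub, of real rational multipoint iterations for a simple zero of $f$. We allow an arbitrary cost for evaluating each set of derivatives at a point, provided every value costs at least one operation. We define an explicit quantity $H$ in terms of these costs and prove $\gamma H\le E(f)\le 3H$, where $\gamma>0$ is an absolute constant. If combinatory cost is neglected, $\gamma$ may be replaced by $1$. For two classes of costs we determine $E(f)$ asymptotically.

## 1. INTRODUCTION

Kung and Traub [73] ask for the optimal efficiency $E(f)$ of iteration when the cost $c_i$ of evaluating each derivative $f^{(i)}$ is given. They conjecture that $E(f)\le 1/(c_f+1)$, where $c_f=\min_i c_i$. They derive this from the conjecture that $n$ evaluations give order at most $2^{n-1}$ (Kung and Traub [74]), which has now been proved by Colbrook [26].

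This settles the question asymptotically when $c_0$ is large and no derivative is cheaper than $f$. Otherwise the bound can be too large by an unbounded factor. That happens when $f$ is the integral of a simple function, and also when $f$ is a polynomial.

Cheap derivatives are best used at points where $f$ itself is not evaluated. Brent [76] obtains order $2n$ from one value of $f$ and $n$ values of $f'$; on the optimality of such methods see Meersman [76]. The bounds of Woźniakowski [76] require that all lower derivatives be evaluated at each point. Wasilkowski [81] relates the general case to Birkhoff interpolation. We know of no earlier upper bound which is correct to within a constant factor for all costs.

Put
$$C_n=\sum_{j=0}^{n-1}\min_{i\le j}c_i,\qquad H=\max_{n\ge1}\frac{\log(n+1)}{C_n}.$$
All logarithms have base 2. For real rational iterations, with each value charged at least one operation, we prove the following.

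1. For every problem, $\gamma H\le E(f)\le3H$. With a suitable definition of $C_n$, this holds even when derivatives evaluated at the same point share work in an arbitrary way (Theorem 5.1).
2. If only $f,\dots,f^{(k)}$ may be evaluated, $k$ is fixed, and $c_0/c_f\to\infty$, then $E(f)\sim H$ (Theorem 5.2 and Remark 5.2).
3. If $c_i=\mu$ for $i<k$ and $c_i=\theta\le\mu$ for $i\ge k$, then
$$E(f)\sim\frac1\mu\max\Big\{1,\frac{\log(\mu/\theta)}{k}\Big\}$$
as $\mu\to\infty$ and $\max\{k,\mu/\theta\}\to\infty$ (Theorem 5.3).

We do not find the exact value of $E(f)$ for all costs. An example shows that it can exceed $H$ by a factor approaching $4/3$.

Section 2 contains the definitions and Section 3 the lower bounds. Section 4 proves an inequality for the order of an iteration with any pattern of evaluations. The theorems on efficiency follow in Section 5. A conjecture and two examples occupy the last two sections.

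## 2. BASIC CONCEPTS

For a finite nonempty set $S$ of nonnegative integers, let $c(S)$ be the number of operations charged for the values $f^{(i)}(z)$, $i\in S$, at one point $z$. It is an integer, or $\infty$ if these values are unavailable. We assume only that

(2.1) $c(S)\ge|S|$ for all $S$, and $c(S)<\infty$ for some $S$ containing $0$.

The costs are *additive* if $c(S)=\sum_{i\in S}c_i$. This is the model of Kung and Traub [73], except that a value which is free there is charged one operation here.

An *iteration* $\varphi$ has fixed sets $S_1,\dots,S_N$. It evaluates $f^{(i)}(z_j)$, $i\in S_j$, for $j=1,\dots,N$, starting with $z_1=x$. Each later point, and the output $\varphi(f)(x)$, is a rational function with real coefficients of $x$ and the values already obtained. We require that for some $f$ and $x$ no denominator vanishes.

The *order* $p(\varphi)$ is the supremum of those $p$ for which
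$$\varphi(f)(x)-\alpha=O(|x-\alpha|^p)$$
for every real analytic function with a simple zero $\alpha$, as $x\to\alpha$ through points where the iteration is defined. We consider only $p(\varphi)>1$. Thus iterations are general, and a particular problem enters only through its costs.

Write $T(j,m)=c(S_j)+\dots+c(S_m)$ and $T(\varphi)=T(1,N)$. The *combinatory cost* $a(\varphi)$ is the number of arithmetic operations needed to form the points and the output. Define
$$E(f)=\sup_\varphi\frac{\log p(\varphi)}{T(\varphi)+a(\varphi)},\qquad E_0(f)=\sup_\varphi\frac{\log p(\varphi)}{T(\varphi)}.$$
Clearly $E(f)\le E_0(f)$.

Let $\mathcal L$ be a finite list of sets, with repetition allowed. Its *entries* are the members of these sets, counted with multiplicity. Let $n_i$ be the number of entries which are at most $i$, and put
$$\sigma(\mathcal L)=\min\{d\ge0:n_d\le d\}.$$
Thus $\sigma(\mathcal L)\ge n$ is the *Pólya condition*: $n_i\ge i+1$ for all $i<n$. Define

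$$(2.2)\quad C_n=\min\Big\{\sum_{S\in\mathcal L}c(S):\sigma(\mathcal L)\ge n\Big\},\qquad \boxed{H=\max_{n\ge1}\frac{\log(n+1)}{C_n}}.$$

The sequence $C_n$ is nondecreasing and $n\le C_n\le nC_1$, so the maximum exists. The Pólya condition says that the $(j+1)$st smallest entry is at most $j$ for $j<n$. Hence for additive costs (2.2) agrees with the formula of Section 1.

We need one more index. For each entry $k\ge1$ of $\mathcal L$, adjoin a new entry $k+1$. Let $\rho(\mathcal L)$ be the value of $\sigma$ for the enlarged collection. Neither $\sigma$ nor $\rho$ decreases when entries are added.

For the list $S_j,\dots,S_m$ we write $\sigma(j,m)$ and $\rho(j,m)$, and we write $\nu(j,m)$ for its number of entries. Then

$$(2.3)\quad \rho(j,m)\le2\nu(j,m).$$

## 3. LOWER BOUNDS ON EFFICIENCY

The iterations in this section are assembled from classical parts. Fix $n\ge2$. We first show that evaluations of total cost $C_n$ approximate the Taylor coefficients $a_i=f^{(i)}(z)/i!$, $i<n$, as closely as we need.

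We use the following result (Ferguson [69]; see also Lorentz, Jetter and Riemenschneider [83]). If $n$ prescribed derivative values satisfy the Pólya condition, then the determinant of the interpolation problem for polynomials of degree less than $n$ is not identically zero as a function of the nodes.

Take a list attaining $C_n$ and select its $n$ smallest entries. Choose real nodes $\tau_l$, one for each set, for which the determinant is nonzero. After reordering and translating, we may assume that the first set contains $0$ and that $\tau_1=0$. Evaluate the first set at $z$, put $h=f(z)^M$, and evaluate the $l$th set at $z+\tau_lh$.

Interpolation of $X\mapsto f(z+hX)$ gives the numbers $a_ih^i+O(h^n)$. Hence we obtain $a_i+O(h)$ for all $i<n$ in $O(n^2+\log M)$ operations.

For additive costs, $O(n\log n+\log M)$ operations suffice. Group the indices $j<n$ by the least $i\le j$ which minimizes $c_i$. For a group $i,\dots,i'$, evaluate $f^{(i)}$ at $z,z+h,\dots,z+(i'-i)h$. All forward differences of these values are obtained from one convolution.

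Next write $1/f(z+X)=\sum_j w_jX^j$ and form the König iterate (Householder [70])

$$(3.1)\quad z+w_{n-2}/w_{n-1}.$$

Since $w_j=-f'(\alpha)^{-1}(\alpha-z)^{-j-1}+O(1)$, its error is $O(|z-\alpha|^n)$. Moreover $a_0^{j+1}w_j$ is a polynomial in $a_0,\dots,a_j$ which equals $(-a_1)^j$ when $a_0=0$. Thus (3.1) is a smooth function of the coefficients near $a_0=0$, $a_1\ne0$, and errors $O(h)$ in them change it by $O(h)$.

Take $M=n$. The $w_j$ can be found in $O(n\log n)$ operations (Kung [74]). Therefore

$$(3.2)\quad E(f)\ge\frac{\log n}{C_n+O(n^2)},$$

$$(3.3)\quad E(f)\ge\frac{\log n}{C_n+O(n\log n)}\quad\text{for additive costs},$$

with absolute implied constants.

If $n$ attains the maximum in (2.2), apply (3.2) with $n'=\lceil\sqrt{n+1}\,\rceil$. Since $C_{n'}\le2C_n$ and $n'^2=O(n)=O(C_n)$, we obtain $E(f)\ge\gamma H$.

To bound $E_0(f)$ we use inverse Hermite interpolation (Traub [64]). Fix $n\ge2$ and $r$, and take $M=nr$. Starting with $x_1=x$, approximate $n$ Taylor coefficients of $f$ at $x_l$ as above. These give $n$ Taylor coefficients of $f^{-1}$ at $y_l=f(x_l)$, with errors $O(|y_l|^M)$. Let $x_{l+1}$ be the value at $0$ of the polynomial interpolating all these data at $y_1,\dots,y_l$. We claim that

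$$(3.4)\quad x_{l+1}-\alpha=O(|y_1\cdots y_l|^n),\qquad l\le r.$$

For exact data this is the usual remainder formula. By induction we may assume $y_{i+1}=o(y_i)$ for $i<l$. Hermite's contour formula on the circle $|y-y_i|=|y_i|/2$ then bounds the effect of the errors at $y_i$ by
$$O\Big(|y_i|^M\prod_{i<j\le l}|y_j/y_i|^n\Big)=O(|y_1\cdots y_l|^n).$$
This proves (3.4). Hence $x_{r+1}$ has order at least $n(n+1)^{r-1}$, at evaluation cost $rC_n$.

For $n=1$ we use the iterations $\Psi_r$ of Kung and Traub, which have order $2^{r-1}$ and use $r$ values of $f$. Letting $r\to\infty$ in both cases, we have

**Theorem 3.1.** *Under (2.1), $E_0(f)\ge H$ and $E(f)\ge\gamma H$, where $\gamma>0$ is an absolute constant.*

We also record the bound obtained from $\Psi_r$ by Kung and Traub [73, Theorem 5.2]:

$$(3.5)\quad E(f)\ge\frac{1-O(C_1^{-1/2})}{C_1}.$$

## 4. A THEOREM ON THE ORDER OF MULTIPOINT ITERATION

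Following Brent, Winograd and Wolfe [73] and Woźniakowski [76], we seek a perturbation which moves the zero without changing the values seen by the iteration. We construct it near the zero and carry it outward, one scale at a time, lowering its degree at each scale.

Fix an iteration $\varphi$. Let $F$ be the field generated over $\mathbb Q$ by the constants in its rules, and let the integer $\kappa$ exceed every derivative order it uses. Take a large integer $D\ge N\kappa$ and real numbers $\alpha,b_1,\dots,b_D$ algebraically independent over $F$. Apply $\varphi$ to
$$f_*(x)=\sum_{i=1}^Db_i(x-\alpha)^i$$
at the starting point $\alpha+t$.

No denominator vanishes identically in $t$. Indeed, by Hermite interpolation $\varphi$ is defined for some polynomial and some starting point, and $f_*$ is generic. All points and values therefore lie in $\mathbb R(t)$.

Let $\mathcal P$ be the algebraically closed field of complex Puiseux series in $t$. Let $\mathcal R$ be its real closed subfield of real series. Write $\operatorname{ord}y$ for the least exponent in $y$, and call $y$ *integral* if $\operatorname{ord}y\ge0$.

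Let $F_m$ be generated over $F$ by $\alpha+t$ and the values obtained at the first $m$ points. Define
$$B_m=\sup\{\operatorname{ord}(y-\alpha):y\in\mathcal P\text{ is algebraic over }F_m\}.$$
Put $\zeta_j=z_j-\alpha$ and $e_j=\operatorname{ord}\zeta_j$. Then

$$(4.1)\quad 1\le B_0\le B_1\le\cdots,\qquad e_j\le B_{j-1},\qquad p(\varphi)\le B_N.$$

A polynomial $g(X)=\sum g_iX^i$ over $\mathcal P$ *satisfies condition $j$* if $g^{(i)}(\zeta_j)=0$ for all $i\in S_j$. We measure its size at distance $t^e$ from the origin by
$$\lambda_e(g)=\max_i(-\operatorname{ord}g_i-ie).$$

Suppose that $g$ has degree at most $D$, satisfies conditions $1,\dots,m$, and has $g(0)=1$. Put $A=\max\{1,\lambda_0(g)\}$ and $u=t^Ag$. The coefficients $u_i$ of $u$ are integral.

Choose derivations $\partial_0,\dots,\partial_D$ of $\mathbb C$ over $F$ extending the partial derivatives with respect to $\alpha,b_1,\dots,b_D$. Let them act on series coefficientwise. With $\delta=-t^A/b_1$ and $b_{D+1}=0$, define
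$$\partial=\delta\Big(\partial_0-\frac d{dt}\Big)+\sum_{i=1}^D\big(u_i+(i+1)b_{i+1}\delta\big)\partial_i.$$
This is a derivation of $\mathcal P$. Since $A\ge1$, it satisfies $\operatorname{ord}\partial y\ge\operatorname{ord}y$. Also $\partial\alpha=\delta$ and $\partial(\alpha+t)=0$. Direct differentiation gives
$$\partial\big(f_*^{(i)}(z)\big)=u^{(i)}(z-\alpha)\quad\text{whenever }\partial z=0.$$

By induction on the points, $\partial$ vanishes on $F_m$. It therefore vanishes on every $y$ algebraic over $F_m$, and for such $y$,
$$A=\operatorname{ord}\partial(\alpha-y)\ge\operatorname{ord}(\alpha-y).$$
Hence we have

**Lemma 4.1.** *If $\deg g\le D$, $g(0)=1$, and $g$ satisfies conditions $1,\dots,m$, then $B_m\le\max\{1,\lambda_0(g)\}$. In particular $B_0=1$.*

Now fix $m\ge1$ and assume inductively that $B_{m-1}$ is finite. We consider only indices $j\le m$. For these, $\zeta_j\ne0$ and $e_j$ is an integer.

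Let $e\ge0$ be an integer. Suppose that $g\in\mathcal R[X]$ has $g(0)=1$ and satisfies the conditions with $e_j>e$. For the next two lemmas we replace $X$ by $t^eX$, which reduces us to $e=0$. Put
$$Q=X\prod_{e_j>0}(X-\zeta_j)^\kappa,\qquad U=\prod_{e_j\le0}(1-X/\zeta_j)^\kappa.$$
Both have integral coefficients, and $Q$ is monic. At every root of $Q$ the value of $U$ has order zero. So their resultant is a unit, and $U$ has an inverse modulo $Q$ with integral coefficients. Define
$$\tilde g=U\cdot(U^{-1}g\bmod Q).$$
This polynomial is congruent to $g$ modulo $Q$, is divisible by $U$, and has degree at most $m\kappa$. Neither multiplication by an integral polynomial nor reduction modulo $Q$ increases $\lambda_0$. Hence we have

**Lemma 4.2.** *If $g\in\mathcal R[X]$ has $g(0)=1$ and satisfies the conditions with $e_j>e$, then some $\tilde g\in\mathcal R[X]$ satisfies all $m$ conditions and has*
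$$\tilde g(0)=1,\qquad\deg\tilde g\le D,\qquad\lambda_e(\tilde g)\le\lambda_e(g).$$

We next lower the degree, still with $e$ scaled to $0$. The argument is a quantitative form of the regularity theorem of Atkinson and Sharma [69]. It is here that we need real points.

Let $\mathcal L_e$ be the list of the $S_j$ with $e_j\ge e$. At each distinct point among the corresponding $\zeta_j$, collect the derivative orders prescribed there. Repeatedly take the least unpaired order $k\ge1$ and pair it with $k+1$, adjoining $k+1$ if it is absent. The positive orders at each point now form disjoint consecutive pairs. Finally, prescribe order $0$ at the origin.

Let $M_i$ be the number of these prescriptions of order at most $i$. Let $d\ge0$ be least with $M_d\le d+1$. Then
$$d\le\rho(\mathcal L_e),\qquad M_d=d+1,\qquad M_i\ge i+2\quad(i<d).$$
In particular, if $d\ge1$, no prescription has order exactly $d$. Thus the $d+1$ prescriptions of order at most $d$ include both members of a pair or neither.

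Let $I$ be the smallest closed interval of $\mathcal R$ containing the points. Its elements are integral. We claim:

(4.2) If $u\in\mathcal R[X]$ has value zero in these $d+1$ prescriptions, then each of $u,u',\dots,u^{(d)}$ has a zero in $I$.

Suppose that $u^{(i)}$ has no zero in $I$, where $i\le d$. As in the Budan–Fourier theorem, count the sign changes in $u(X),\dots,u^{(i)}(X)$ as $X$ moves from just left of $I$ to just right of $I$. The count can change only where a member vanishes.

Consider a maximal block of $l$ consecutive members vanishing at one point. Together with the next member, they alternate in sign just before the point and have equal signs just after it.

- If the block begins with $u$, it removes $l$ sign changes.
- Otherwise it removes at least $l-1$. The number removed is even, since the two members bordering the block keep their signs. So it removes at least $2\lfloor l/2\rfloor$.

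Every pair with a member of order at most $i$ lies wholly in one block, because $u^{(i)}$ does not vanish. Each block therefore removes at least as many sign changes as it contains prescriptions. At most $i$ can be removed in all, so $M_i\le i$. This contradiction proves (4.2).

By (4.2), the homogeneous interpolation problem has no nonzero solution of degree at most $d$. So there is a unique $g^*$ of degree at most $d$ which agrees with $\tilde g$ in the $d+1$ prescriptions. It satisfies all conditions with $e_j\ge e$, since its derivatives of order greater than $d$ vanish identically.

If a polynomial $w$ has an integral zero, then $\lambda_0(w)\le\lambda_0(w')$. Applying (4.2) to $u=\tilde g-g^*$ therefore gives
$$\lambda_0(u)\le\lambda_0(u^{(d+1)})=\lambda_0(\tilde g^{(d+1)})\le\lambda_0(\tilde g).$$
Thus $\lambda_0(g^*)\le\lambda_0(\tilde g)$. Undoing the scaling, we have

**Lemma 4.3.** *If $g\in\mathcal R[X]$ has $g(0)=1$ and satisfies the conditions with $e_j>e$, then some $g^*\in\mathcal R[X]$ satisfies the conditions with $e_j\ge e$ and has*
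$$g^*(0)=1,\qquad\deg g^*\le\rho(\mathcal L_e),\qquad\lambda_e(g^*)\le\lambda_e(g).$$

For Theorem 5.1 we start the construction from $g=1$. The asymptotic theorems need a better start. The following argument is the Wronskian argument of Colbrook [26], transferred to Puiseux series and applied to only some of the evaluations.

Let $0\le s\le m$ and $d\ge0$ satisfy

$$(4.3)\quad\sum_{j=s+1}^m\nu_j\le d,\qquad\text{where }\nu_j=|S_j\cap\{0,\dots,d\}|.$$

Consider the equations $q^{(i)}(z_j)=0$ for $s<j\le m$, $i\in S_j$, $i\le d$, arranged by increasing $j$. Let $q\in\mathcal R[x]$ be a nonzero solution of least degree $d'$. By (4.3), $d'\le d$. Among polynomials of degree at most $d'$ the solutions form a line, so exactly $d'$ of the equations raise the rank as they are imposed.

Suppose that one of these equations, belonging to the point $z_j$, leaves a solution space $V$ of dimension $r$. The space $V$ contains $q$ and is defined over $F_{j-1}$. Every root $y$ of its Wronskian therefore has $\operatorname{ord}(y-\alpha)\le B_{j-1}$.

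We claim that fewer than $r$ roots $y$ of $q$, counted with multiplicity, have $\operatorname{ord}(y-\alpha)>B_{j-1}$. Otherwise choose a rational $e>B_{j-1}$ such that at least $r$ roots have $\operatorname{ord}(y-\alpha)\ge e$, and substitute $x=\alpha+t^eY$.

Elimination with pivots of least order gives a basis of $V$ with integral coefficients whose reductions at $t=0$ are independent. Let $\overline V\subset\mathbb C[Y]$ be their span. A nonzero reduction of an integral polynomial has degree equal to the number of integral roots of that polynomial. Hence the Wronskian of $\overline V$ is a nonzero constant.

A basis with distinct degrees $d_1,\dots,d_r$ has a Wronskian of degree $\sum d_i-r(r-1)/2$. So $\overline V$ consists of the polynomials of degree less than $r$. But it contains the reduction of a scalar multiple of $q$, which has degree at least $r$. This proves the claim.

As $r$ runs from $1$ to $d'$, we match the $r$th closest root of $q$ to $\alpha$ with the corresponding equation. A root $y$ matched with an equation at $z_j$ has $\operatorname{ord}(y-\alpha)\le B_{j-1}$. In particular $q(\alpha)\ne0$. Put
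$$g(X)=\frac{q(\alpha+X)}{q(\alpha)}=\prod_y\Big(1-\frac X{y-\alpha}\Big).$$
Derivatives of $g$ of order greater than $d$ vanish identically. Estimating each factor, we have

**Lemma 4.4.** *Under (4.3), some $g\in\mathcal R[X]$ with $g(0)=1$ satisfies conditions $s+1,\dots,m$ and has $\lambda_e(g)\le\sum_{j=s+1}^m\nu_jB_{j-1}$ for all $e\ge0$.*

We now combine the lemmas. Let $e_*=\max\{0,e_1,\dots,e_s\}$. The polynomial of Lemma 4.4 satisfies every condition with $e_j>e_*$. Apply Lemma 4.3 successively for $e=e_*,e_*-1,\dots,1$. This is possible because the $e_j$ are integers. After each application,
$$\lambda_{e-1}(g^*)\le\lambda_e(g^*)+\deg g^*\le\lambda_e(g)+\rho(\mathcal L_e).$$
Finish with Lemma 4.2 at $e=0$. Lemma 4.1 then gives
$$B_m\le\max\Big\{1,\ \sum_{j=s+1}^m\nu_jB_{j-1}+\sum_{e=1}^{e_*}\rho(\mathcal L_e)\Big\}.$$
In particular $B_m$ is finite, which completes the induction.

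If $s\ge1$ and $1\le r\le\rho(1,m)$, let $j_r$ be the largest $j\le s$ with $\rho(j,m)\ge r$. Suppose that $1\le e\le e_*$ and $\rho(\mathcal L_e)\ge r$. The least $j$ with $e_j\ge e$ satisfies $j\le s$ and $\rho(j,m)\ge r$. Hence $j\le j_r$, and $e\le B_{j_r-1}$ by (4.1). Counting the pairs $(e,r)$, we have

**Theorem 4.1.** *For every iteration, every $m\le N$, and every $s,d$ satisfying (4.3),*

$$(4.4)\quad B_m\le\max\Big\{1,\ \sum_{j=s+1}^m\nu_jB_{j-1}+\sum_{r=1}^{\rho(1,m)}B_{j_r-1}\Big\}.$$

*The second sum is omitted when $s=0$.*

**Remark 4.1.** With $s=0$, $d$ large, and one value at each point, (4.4) gives Colbrook's bound $2^{N-1}$ for rational iterations. The second sum is the new part. It measures how far back an iteration must reach to find enough low derivatives to support the high ones.

## 5. THEOREMS ON OPTIMAL EFFICIENCY

We first take $s=m$ and $d=0$ in (4.4), so that only the second sum remains. Suppose that $\rho(j,m)\ge r\ge1$. We bound $T(j,m)$ from below in three ways.

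First, the list $S_j,\dots,S_m$ has an entry $0$. Hence
$$HT(j,m)\ge HC_1\ge1.$$

Second, the entries adjoined in the definition of $\rho$ are at least $2$. So if $r\ge2$, then $\sigma(j,m)\ge2$ and
$$HT(j,m)\ge HC_2\ge\log3.$$

Third, the enlarged collection has at most $2n_i-n_0\le2n_i-1$ entries not exceeding $i$. Hence $2n_i\ge i+2$ for $i<r$, and consequently $2n_r\ge r+1$. Two copies of the list therefore have $\sigma\ge r+1$, and
$$2HT(j,m)\ge HC_{r+1}\ge\log(r+2).$$

Use the first bound for $r=1$, the second for $2\le r\le7$, and the third for $r\ge8$. Then

$$(5.1)\quad\sum_r2^{-3HT(j_r,m)}\le\frac18+\frac6{27}+\sum_{l\ge10}l^{-3/2}\le\frac18+\frac29+\frac2{\sqrt{9.5}}<1.$$

Here convexity bounds the series by the integral from $9.5$ to $\infty$.

Write $T_m=T(1,m)$ and $T_0=0$, so that $T_{j-1}=T_m-T(j,m)$. By (4.4), (5.1) and induction, $B_m\le2^{3HT_m}$ for all $m$. From (4.1) and Theorem 3.1 we have

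**Theorem 5.1.** *For arbitrary costs satisfying (2.1), every real rational iteration has $\log p(\varphi)\le3H\,T(\varphi)$. Moreover,*
$$H\le E_0(f)\le3H,\qquad\gamma H\le E(f)\le3H,$$
*where $\gamma>0$ is an absolute constant.*

**Remark 5.1.** The lower bound for $E(f)$ comes from the one-point formula (3.1), with its derivatives obtained in the cheapest way. No placement of points improves on this method by more than an absolute factor, whatever the costs.

The sharper results rest on a common estimate. Let $G,\Lambda,\varepsilon>0$ and $\eta=(1+2\varepsilon)G$. Suppose that $s$ has been chosen so that

$$(5.2)\quad G\,T(j,m)\ge\max\{\Lambda,\ \log(\nu(j,m)+1)\},\qquad1\le j\le s.$$

By (2.3), $\nu(j_r,m)\ge\lceil r/2\rceil$. Hence

$$(5.3)\quad\sum_r2^{-\eta T(j_r,m)}\le2^{-\varepsilon\Lambda}\cdot2\sum_{l\ge2}l^{-1-\varepsilon}\le\frac2\varepsilon\,2^{-\varepsilon\Lambda}.$$

Suppose first that only derivatives of order at most $k$ are available. Given $m$, let $s$ be the largest $j\le m$ with $\sigma(j,m)>k$, or $0$ if there is none. Then (4.3) holds with $d=\sigma(s+1,m)\le k$.

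For $j\le s$ we have $\sigma(j,m)=\nu(j,m)$, because no entry exceeds $k$. Hence $T(j,m)\ge C_{\nu(j,m)}$, and (5.2) holds with $G=H$ and $\Lambda=HC_1$.

Let $R$ be the larger of $1$ and the second sum in (4.4). The same $s$ and $d$ may be used for every $m'$ with $s\le m'\le m$, and the second sum is then no larger. Thus
$$B_{m'}\le R+\sum_{s<j\le m'}\nu_jB_{j-1}.$$
It follows that
$$B_m\le R\prod_{s<j\le m}(1+\nu_j)\le2^kR.$$

Assume that $\varepsilon HC_1\ge k+1+\log(1/\varepsilon)$. The right side of (5.3) is then at most $2^{-k}$. If $B_j\le2^k2^{\eta T_j}$ for all $j<m$, we get $R\le2^{\eta T_m}$, and the same bound follows for $B_m$. Therefore
$$\log p(\varphi)\le k+\eta T(\varphi).$$

To remove $k$, apply this to $\varphi$ composed with itself $l$ times and let $l\to\infty$. These compositions are defined, since $\varphi(f_*)$ is a nonconstant rational function: it tends to $\alpha$, and $B_N$ is finite.

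For a matching lower bound on $E(f)$, let the costs be additive and let $HC_1\to\infty$. The maximizing $n$ in (2.2) tends to infinity, since $\log(n+1)=HC_n\ge HC_1$. Apply (3.3) with $n'=\lceil n/\log^2n\rceil$. We have $\log n'\sim\log n$, $C_{n'}\le C_n$, and $n'\log n'=o(C_n)$. Hence we have

**Theorem 5.2.** *Suppose that only derivatives of order at most $k$ are available. If $\varepsilon>0$ and $\varepsilon HC_1\ge k+1+\log(1/\varepsilon)$, then*
$$H\le E_0(f)\le(1+2\varepsilon)H.$$
*In particular, $E_0(f)\sim H$ as $HC_1/(k+1)\to\infty$. If the costs are also additive, then $E(f)\sim H$ in the same limit.*

**Remark 5.2.** For additive costs and fixed $k$, this limit applies whenever $c_0/c_f\to\infty$. Indeed, $n=\lceil c_0/c_f\rceil$ has $C_n\le(k+2)c_0$, so $HC_1\ge\log(c_0/c_f)/(k+2)$. This is the opposite extreme from the case $c_0\sim c_f$ treated by Kung and Traub.

We turn to costs with two levels, with derivatives of all orders available. Let the costs be additive, let $k\ge1$ and $\mu\ge\theta\ge1$, and suppose that

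$$(5.4)\quad c_i\ge\mu\quad(i<k),\qquad c_i\ge\theta\quad(i\ge k).$$

Put
$$\Lambda=\max\{k,\log(\mu/\theta)\},\qquad G=\frac{\Lambda+\log\Lambda+2}{k\mu}.$$

Let $\bar\sigma$ be the value of $\sigma$ after every entry larger than $k$ is replaced by $k$. Given $m$, let $s$ be the largest $j\le m$ with $\bar\sigma(j,m)>k$, or $0$ if there is none. Then $d=\bar\sigma(s+1,m)\le k$ satisfies (4.3). By minimality of $d$, none of these entries equals $d$. So every value counted in (4.3) has order less than $k$ and costs at least $\mu$.

For $j\le s$, the list $S_j,\dots,S_m$ has at least $k$ entries less than $k$. Write $\nu=\nu(j,m)$ and $u=(\nu-k)\theta/(k\mu)\ge0$. Then
$$T(j,m)\ge k\mu(1+u),\qquad\nu+1\le2k(\mu/\theta)(1+u).$$
Hence $G\,T(j,m)\ge(\Lambda+\log\Lambda+2)(1+u)\ge\log(\nu+1)$, and (5.2) holds.

Suppose that $B_j\le2^{\eta T_j}$ for $j<m$. If the $i$th counted value from the end is obtained at $z_j$, then $T(j,m)\ge i\mu$. Since $G\mu\ge1$, the two sums in (4.4) total at most
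$$2^{\eta T_m}\Big(\sum_{i\ge1}2^{-(1+2\varepsilon)i}+\frac2\varepsilon2^{-\varepsilon\Lambda}\Big).$$
The geometric series is less than $1$. For fixed $\varepsilon$ and large $\Lambda$, so is the whole bracket. Induction gives $E_0(f)\le(1+2\varepsilon)G$.

Now let equality hold in (5.4), and let $\mu,\Lambda\to\infty$. If $\Lambda=k$, a matching lower bound is (3.5). Otherwise apply (3.3) with $n=\lceil\mu/(\theta\Lambda^2)\rceil$. Then $\log n\sim\Lambda$, $C_n\le k\mu+o(\mu)$, and $n\log n=o(\mu)$. Hence we have

**Theorem 5.3.** *For additive costs satisfying (5.4),*
$$E(f)\le E_0(f)\le\frac{1+o(1)}\mu\max\Big\{1,\frac{\log(\mu/\theta)}k\Big\}$$
*as $\max\{k,\mu/\theta\}\to\infty$. If equality holds in (5.4) and also $\mu\to\infty$, then $E(f)$ is asymptotic to the right side.*

Taking $\theta=1$, we have

**Corollary 5.1.** *If the costs are additive and $c_i\ge\mu$ for $i<\log\mu$, then $E(f)\le(1+o(1))/\mu$ as $\mu\to\infty$. This becomes false if $\log\mu$ is replaced by $(1-\delta)\log\mu$ for any fixed $0<\delta<1$.*

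**Remark 5.3.** The Kung–Traub bound asks that every derivative be expensive. For its asymptotic form, only the first $\log\mu$ need be.

## 6. A CONJECTURE

Let the costs be additive and nonincreasing, so that $C_n=c_0+\dots+c_{n-1}$. If combinatory cost is neglected, the optimal efficiency of one-point iteration is
$$E_0'(f)=\max_{n\ge2}\frac{\log n}{C_n}$$
(Traub [64]; Kung and Traub [73, Section 4]). For equal costs $E_0(f)/E_0'(f)=3/\log3$. This is the ratio in Remark 5.3 of Kung and Traub [73].

Since $C_n/n$ is nonincreasing, we have $C_3\le3C_1$, and $C_{n+1}\le\frac32C_n$ for $n\ge2$. Hence $H\le(3/\log3)E_0'(f)$. By Theorem 5.1, the largest possible advantage of multipoint over one-point iteration for such costs lies between $3/\log3$ and $9/\log3$. We expect the smaller value to be correct, but have not proved it.

**Conjecture 6.1.** *For additive nonincreasing costs, $E_0(f)\le(3/\log3)\,E_0'(f)$.*

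## 7. EXAMPLES

**Example 7.1.** Let $f$ be a polynomial of degree $d$. As in the numerical example of Kung and Traub [73], evaluate each derivative separately by Horner's rule. Then $c_i=\max\{1,2(d-i)\}$, and the bound $1/(c_f+1)$ does not decrease with $d$.

Apply Theorem 5.3 with $k=\lceil\sqrt d\,\rceil$, $\mu=2(d-k)$ and $\theta=1$. Together with (3.5), it gives
$$E(f)\sim\frac1{2d}.$$
For these costs the family $\Psi_r$ is asymptotically optimal among general rational iterations.

**Example 7.2.** Let $k$ be large and even, and let the costs be additive with
$$c_0=k^2,\qquad c_i=k\quad(1\le i\le k),\qquad c_i=1\quad(i>k).$$
Then $C_n=k^2+(n-1)k$ for $n\le k+1$, and $C_n=2k^2+n-k-1$ thereafter. Hence $H\sim k^{-2}\log k$.

We use Gaussian quadrature, in the spirit of Brent [76], to replace one evaluation of $f$. Put $n=\lfloor k/\log k\rfloor$ and $t=x-\alpha$.

1. From $f(x)$ and $n-1$ values of $f'$, obtain by (3.1) a point $z=\alpha+O(t^n)$.
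2. Apply the Gauss rule with $k/2$ nodes to $\int_x^zf'$. It is exact when $f$ has degree at most $k$. Its error is therefore $\sum_{i>k}\beta_if^{(i)}(x)(z-x)^i$, with known constants $\beta_i$. Evaluate the terms with $i<n^2$. This gives $f(z)$ with error $O(t^{n^2})$.
3. Apply (3.1) at $z$, using this approximation and $n-1$ further values of $f'$ with spacing $h=f(x)^{n^2}$.

The order is at least $n^2$. The total cost, including combinatory cost, is
$$k^2+\tfrac12k^2+O(nk+n^2)=\big(\tfrac32+o(1)\big)k^2.$$
Hence
$$E(f)\ge\big(\tfrac43-o(1)\big)H,$$
although $HC_1\to\infty$. So the constant $3$ in Theorem 5.1 cannot be lowered below $4/3$, and the restriction on derivative orders in Theorem 5.2 cannot be dropped.
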